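# Multipass Streaming for Regularized Submodular Maximization: Constant Passes and O(k) Memory Are ε-Optimal among Sparse-Query Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of $f-c$ over sets of at most $k$ elements, where $f$ is non-negative and submodular, possibly nonmonotone, and $c$ is non-negative and modular. The elements arrive in a stream, and only stored sets can be queried. For every fixed $\varepsilon>0$, we give one randomized algorithm with a constant number of passes and $O(k)$ memory that is optimal up to $\varepsilon$. Suppose that any algorithm with polynomially many queries, memory $\mathrm{poly}(k)\,n^{1-\Omega(1)}$, and arbitrarily many passes guarantees $\alpha f(O)-\beta c(O)$ in expectation for all feasible $O$, where $\beta\le1/\varepsilon$. Then ours guarantees $(\alpha-\varepsilon)f(O)-\beta c(O)$. We characterize the attainable pairs $(\alpha,\beta)$ and show that the optimal weak ratio is at least $4/9$. Its numerical value is not determined here.

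**Key words:** submodular optimization; regularized model; streaming algorithms; symmetry gap; calibration

## 1 Introduction

Submodular functions model the utility of a selection in data summarization, influence maximization, and team formation. When the selected elements must be paid for, the objective becomes $f-c$. Maximizing it under a size bound is the $k$-Cardinality Constrained Regularized Submodular Maximization ($k$-CCRSM) problem. Since the objective can be negative, utility and cost are compared separately. As in Refs. [6, 7], we make the comparison with every feasible set.

**Definition 1** An algorithm is an $(\alpha,\beta)$-approximation if on every instance it returns a set $S$ with $|S|\le k$ such that

$$\mathbb E[f(S)-c(S)]\ge\alpha f(O)-\beta c(O)\quad\text{for all }O\text{ with }|O|\le k.$$

A $(\rho,1)$-approximation is called a weak $\rho$-approximation.

Gong et al. [1] considered multipass algorithms with $O(k)$ memory. They assume that a weak $\rho$-approximate value is available in advance, and for nonmonotone $f$ they state a weak ratio approaching $\min\{1/4,\rho\}$. This raises the question of how much approximation quality is really lost by keeping only $O(k)$ elements and making few passes. We compare that regime with a much larger class of algorithms.

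**Definition 2** An algorithm is *sparse* if there is a sequence $n_k$ with $n_k/k\to\infty$ such that, on instances with $n_k$ elements and size bound $k$, it makes $2^{o(k)}$ value queries, each on a set of $o(n_k)$ elements.

A sparse algorithm may have random access to the elements and unlimited computation. Taking $n_k$ to be a large power of $k$ shows that the class contains every polynomial-query streaming algorithm with memory $\mathrm{poly}(k)\,n^{1-\Omega(1)}$ or $\mathrm{poly}(k)+o(n)$, whatever its number of passes.

In Section 3 we define a set of *admissible* pairs $(\alpha,\beta)$ through smooth functions of finitely many variables. Our results are as follows.

- The guarantee of every sparse algorithm is admissible (Theorem 1).
- For every $\varepsilon>0$, one algorithm with $O_\varepsilon(1)$ passes, $O_\varepsilon(k)$ memory, and $O_\varepsilon(nk^2\log n)$ queries is an $(\alpha-\varepsilon,\beta)$-approximation for all admissible pairs with $\beta\le1/\varepsilon$ (Theorem 2). It needs no prior estimate of the optimum.
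- This algorithm therefore matches every sparse algorithm up to $\varepsilon$, both for $k$-CCRSM and for the unregularized nonmonotone problem. Its weak ratio is at least $4/9-\varepsilon$ (Corollary 1).

The constants hidden in $O_\varepsilon$ are enormous, so the result is structural rather than practical. We make no optimality claim against algorithms that can query sets containing a constant fraction of the stream.

The algorithm is analyzed by turning its own run into a hard instance. It partitions the stored elements into classes within which no gradient test distinguishes the optimal elements from the others. It also finds *decoys* whose marginal value dominates that of the optimal elements it has missed. These data define an instance on which a sparse algorithm can find only symmetric solutions. If some sparse algorithm is good, then some symmetric solution is good, and constantly many candidates suffice to find one.

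Section 2 reviews related work, and Section 3 gives the definitions. Section 4 proves the limit on sparse algorithms. Section 5 describes and analyzes the matching algorithm. Section 6 concludes.

## 2 Related Work

### 2.1 Centralized algorithms

For monotone $f$, the optimal weak ratio is $1-1/\mathrm e$ [2–4]. Nonmonotone regularized problems were studied in Refs. [5–7]. Without costs, Aggarwal and Lu [8] obtained the ratio $4/9$ and proved that polynomially many queries cannot achieve $0.4705$ under a cardinality constraint. Aggarwal and Du [9] improved the ratio to $2\sqrt3-3$, using queries throughout the cube.

Our hard instances follow the symmetry-gap method of Vondrák [10], including his logarithmic cutoff. Matching an algorithm to an unevaluated hardness threshold is in the spirit of Raghavendra [11]. The closest work of this kind is Ref. [12], on the offline threshold for down-closed convex constraints. There, linear programming duality yields a first-order identity that conceals a planted partition. The additional difficulty in a stream is that part of the optimal solution is never stored.

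### 2.2 Streaming algorithms

For monotone $f$, one pass gives the weak ratio $0.382$ [13, 14]. For nonmonotone $f$ without costs, the optimal one-pass ratio is $1/2$ with exponentially many queries [15] and $4/9$ with polynomially many [16]. Ref. [16] also settles the pass complexity of the ratio $1-1/\mathrm e-\varepsilon$ for monotone objectives. We know of no earlier optimality result for polynomial-query multipass algorithms with nonmonotone objectives.

We use several known tools: cost scaling [13, 14], simultaneous greedy solutions [17], decreasing thresholds [1, 18], non-oblivious local search [19] and its use in streams [16, 20], and the boosting argument behind regularity and multicalibration [21, 22].

## 3 Preliminary

**(1) Element stream model**

The ground set $V$ has $n$ elements. Each pass presents them, with their costs, in an arbitrary order. The value oracle accepts only sets of elements currently in memory. Memory counts stored elements and real numbers.

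**(2) Submodular function**

Let $f:2^V\to\mathbf R_{\ge0}$ be submodular, and write $f(e|A)=f(A\cup\{e\})-f(A)$. The multilinear extension $F(z)$ is the expected value of a set containing each $e$ independently with probability $z_e$. Write $|z|=\sum_ez_e$. If $z$ vanishes on $Q$, put $F(Q|z)=F(z+1_Q)-F(z)$.

A smooth function is *DR* if all its second partial derivatives are non-positive. We use the following standard facts.

- **(F1)** $F$ is DR, and hence concave along non-negative directions. The quantity $F(Q|z)$ is nonincreasing in $z$, subadditive in $Q$, and at most $\sum_{e\in Q}\partial_eF(z)$.
- **(F2)** If $g$ is concave and non-negative on $[x-r,x]$, then $g'(x)\le g(x)/r$. If it is so on $[x,x+r]$, then $g'(x)\ge-g(x)/r$.
- **(F3)** If $\|z-1_O\|_\infty\le\kappa\le1$, then $F(z)\ge(1-\kappa)^2f(O)$. This follows from concavity and non-negativity, by first raising the coordinates outside $O$ and then lowering those in $O$.
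- **(F4)** If $|z|\le k$, randomized pipage rounding [23] returns a set $S$ with $|S|\le k$, $\Pr[e\in S]=z_e$, and $\mathbb Ef(S)\ge F(z)$.

**(3) $k$-CCRSM problem**

Given $f$, costs $c\in\mathbf R_{\ge0}^V$, and $k\ge1$, the task is to maximize $f(S)-c(S)$ over the *feasible* sets, those with $|S|\le k$.

**(4) Profiles**

Let $p\in(0,1)^m$ be rational. We consider functions of $(u,v,t)\in[0,1]^m\times[0,1]^m\times[0,\infty)$, and write $\bar y_j=p_ju_j+(1-p_j)v_j$. The *diagonal* is the set where $u=v$.

Informally, a fraction $p_j$ of class $j$ is optimal. The variables $u_j$ and $v_j$ are the selected fractions of its optimal and non-optimal parts, and $t$ is an amount of decoys. The functions $G_0$ and $G_1$ below give the utility without and with the missed part of the optimum.

**Definition 3** A *profile* is a triple $(p,G_0,G_1)$ satisfying the following conditions, where $\varphi=G_1-G_0$.

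- **(P1)** $G_0$ and $G_1$ are non-negative and DR, and $\varphi$ is nonincreasing in every variable.
- **(P2)** For some $T$, the functions $G_0$ and $G_1$ do not depend on $t$ in the region $t\ge T$, and $\varphi<0$ there.
- **(P3)** For some $r>0$, whenever $\|u-v\|_2\le r$ we have $G_0(u,v,t)=G_0(\bar y,\bar y,t)$ and $\varphi<\partial_tG_0$.

Both functions are nondecreasing in $t$, since they are concave and eventually constant in $t$.

**Definition 4** A pair $(\alpha,\beta)$ with $0\le\alpha\le\min\{1,\beta\}$ is *admissible* if, for every profile, all sizes $\sigma\in\mathbf R_{>0}^{m+1}$, and all prices $\pi\in\mathbf R_{\ge0}^{m+1}$,

$$\max_{\sigma\cdot(y,t)\le\sigma\cdot(p,1)}\big\{G_0(y,y,t)-\pi\cdot(y,t)\big\}\ \ge\ \alpha\,G_1(\mathbf 1,\mathbf 0,0)-\beta\,\pi\cdot(p,1).\tag{1}$$

The entries of $\sigma$ and $\pi$ that multiply $t$ are denoted by $\sigma_0$ and $\pi_0$.

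## 4 $k$-CCRSM with Sparse Queries

In this section, we turn every profile into instances that are hard for all sparse algorithms.

### 4.1 Description of the hard instances

Fix a profile and write $w=(u,v)$. By compactness, there is $\kappa>0$ such that $\varphi-\partial_tG_0\le-\kappa$ whenever $\|u-v\|_2\le r$ or $t\ge T$. Choose a smooth function $\Theta$ with $0\le\Theta'\le1$, $\Theta(x)\ge x$, and $\Theta(x)=0$ for $x\le-\kappa$.

Let $\lambda>0$ and $z_0\in(0,1)$. For $z\in[0,1]$, put $z'=\min\{z,z_0\}$ and define

$$\begin{aligned}P(w,t,z)={}&G_0(w,t+z')+(z-z')\,\varphi(w,t+z')\\&+\int_0^{z'}\Theta\big((\varphi-\partial_tG_0)(w,t+x)\big)\,\mathrm dx+\lambda\big(1-\mathrm e^{-|\bar y|-t-z}\big).\end{aligned}$$

Scale $\sigma$ so that $\sigma\cdot(p,1)=1$. For large $k$, partition $n_k$ elements into classes $V_0,\dots,V_m$ as follows.

- For $j\ge1$, class $V_j$ has $N_j$ elements, where $N_j$ is the largest multiple of the denominator of $p_j$ not exceeding $\sigma_jk$. Let $O_j$ be a uniformly random subset of $V_j$ of size $p_jN_j$.
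- Class $V_0$ contains the remaining elements. Let $O_0$ be a uniformly random subset of $V_0$ of size $N_0=\lfloor\sigma_0k\rfloor$.

Each element of $V_j$ costs $\pi_j/N_j$. Define $f(S)=P(u,v,t,z)$, where

$$u_j=\frac{|S\cap O_j|}{|O_j|},\quad v_j=\frac{|S\cap V_j\setminus O_j|}{|V_j\setminus O_j|},\quad t=\frac{|S\cap V_0\setminus O_0|}{N_0},\quad z=\frac{|S\cap O_0|}{N_0}.$$

The planted set $O=\bigcup_jO_j$ is feasible and has cost $\pi\cdot(p,1)$.

### 4.2 Theoretical performance limits

**Lemma 1** For every $\lambda>0$ and all sufficiently small $z_0$, the function $f$ is non-negative, submodular, and bounded independently of $k$, and $f(O)\ge(1-z_0)G_1(\mathbf 1,\mathbf 0,0)$. If $\|u-v\|_2\le r$ and $z\le z_0$, then $f(S)$ equals

$$\bar f(S)=G_0(\bar y,\bar y,t+z)+\lambda\big(1-\mathrm e^{-|\bar y|-t-z}\big).$$

**Proof** The first two terms of $P$ form a convex combination of $G_0$ and $G_1$, and the other two are non-negative. This gives non-negativity, boundedness, and the bound on $f(O)$. The last claim follows from (P3) and the choice of $\Theta$.

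For submodularity, let $\psi=\partial_tG_0+\Theta(\varphi-\partial_tG_0)$. It is a nondecreasing function of $\partial_tG_0$ and $\varphi$, so it is nonincreasing in $(w,t)$. Also $\psi\ge\varphi$. The $z$-derivative of the first three terms of $P$ equals $\psi(w,t+z)$ for $z<z_0$ and $\varphi(w,t+z_0)$ for $z>z_0$. Hence $\partial_zP$ is nonincreasing in all variables.

Now fix $z$. The sum of the first two terms is DR in $(w,t)$. The second derivatives of the integral are $O(z_0)$, and they vanish for $t\ge T$. The last term is DR, and for $t\le T$ its second derivatives are at most a negative constant independent of $z_0$. Thus $P(\cdot,\cdot,z)$ is DR for small $z_0$. All second differences of $P$ are therefore non-positive, and $f$ is submodular. ■

**Theorem 1** If a sparse algorithm is an $(\alpha,\beta)$-approximation with $\alpha,\beta\ge0$, then $(\alpha,\beta)$ is admissible.

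**Proof** One-element instances with utility $1$ and cost $0$ or $1$ show that $\alpha\le\min\{1,\beta\}$.

The function $\bar f$ is non-negative and submodular. It depends only on the numbers $|S\cap V_j|$, and so it is independent of $O$. Fix the random bits of the algorithm and run it on $\bar f$. Its queries and its output form $2^{o(k)}$ sets, each of size $o(n_k)$ and independent of $O$.

By Hoeffding's inequality for sampling without replacement, each of these sets satisfies $\|u-v\|_2\le r$ and $z\le z_0$ except with probability $\mathrm e^{-\Omega(k)}$. By Lemma 1, the runs on $f$ and $\bar f$ coincide with probability $1-o(1)$.

The output has cost $\pi\cdot(\bar y,t+z)$, and its feasibility gives $\sigma\cdot(\bar y,t+z)\le1+o(1)$. Its expected profit is therefore at most the left side of (1) plus $\lambda+o(1)$. Compare this with the guarantee against $O$, and let $k\to\infty$, then $z_0\to0$, then $\lambda\to0$. ■

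## 5 $k$-CCRSM with Constant Passes and $O(k)$ Memory

In this section, we attain all admissible pairs up to $\varepsilon$. We may assume that $1/\varepsilon$ is an integer. The internal accuracy $\theta$ is a sufficiently small constant multiple of $\varepsilon^5$, with $1/\theta\ge3$ an integer.

### 5.1 Description of the algorithms

**Scale.** Algorithm 1 finds a fallback solution $S_0$ and a scale $M$ in one pass.

---
**Algorithm 1** Finding the scale

1. Set $\ell\leftarrow4/\varepsilon$, $\lambda\leftarrow\ell/(\ell-1)$, $\tau\leftarrow0$, $\Gamma\leftarrow f(\varnothing)$, and $S_0,A_1,\dots,A_\ell\leftarrow\varnothing$.
2. For each arriving element $e$, choose $i$ maximizing $f(e|A_i)$, and do the following.
   - If $f(e|A_i)\ge\lambda c_e+\tau$, add $e$ to $A_i$.
   - If $f(A_i)>\Gamma$, set $\Gamma\leftarrow f(A_i)$ and $S_0\leftarrow A_i$.
   - If $|A_i|=k$, set $\tau\leftarrow2\Gamma/k$ and empty all of $A_1,\dots,A_\ell$.
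3. Return $S_0$ and $M=2\ell^2\Gamma$.
---

If $M>0$, we divide $f$ and $c$ by $M$ and ignore elements of cost above $1$. Each remaining element has *weight* $a_e=1/k+c_e\le2$. Its *type* is the integer $h\in\{1,\dots,1/\theta\}$ with $c_e/a_e\in[(h-1)\theta,h\theta)$. A superscript $h$ restricts a set or vector to type $h$.

**Parameters.** The main algorithm works in $1/\theta$ levels. A level starts with a stored set $K$ and a bound $W\ge\max\{1,a(K)\}$ that depends only on $\theta$ and the level. Put

$$\delta=\theta^2,\quad\zeta=\delta/20,\quad T=1+2/\delta,\quad m=\lceil(W+4)/\theta\rceil,$$

$$B=2W+12T+17,\quad L=2Bm^2,\quad\eta=(2T+3+B/\delta)^{-1},\quad\Lambda=1+Bm/\zeta,\quad\Omega=3W+Bm.$$

Let $\gamma\le\theta$ be the constant of Lemma 5 below for $(m,L,\delta)$. Choose $s$ such that $1/s$ is a multiple of $m$ and

$$2Bm(m+T+1)\,s\le\zeta,\qquad L(2m+1)\,s\le\gamma/4.\tag{2}$$

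All values and derivatives of $F$ are estimated by sampling. For $i\in K$, let $\omega_i$ be $2a_i$ plus the positive part of an estimate of $\partial_iF(1_K/m)$ with error at most $a_i$.

**Classes and decoys.** A *prediction* $x\in[0,1]^K$ partitions $K$ into classes $K_1,\dots,K_m$, where $(j-1)/m\le x_i\le j/m$ for $i\in K_j$. We identify $y\in[0,1]^m$ with the vector equal to $y_j$ on $K_j$ and zero outside $K$.

Let $\mathcal B=[1/m,1-1/m]^m\times[1/m,T+1]$. Let $\mathcal G$ be the set of its points whose coordinates are multiples of $s$. Let $\mathcal M$ be a finite net of the distributions on $\mathcal G$, with $\ell_1$-radius $\zeta/(2Bm)$. For $\mu\in\mathcal M$, define

$$\Phi_\mu(d)=\mathbb E_{(y,t)\sim\mu}\frac{F(y+td)-F(y)}t,\qquad\text{so that}\qquad\nabla\Phi_\mu(d)=\mathbb E_\mu\nabla F(y+td).$$

A *budget* is a vector $(q_h)$ of positive multiples of $\theta^2$, indexed by types, with sum at most $3$. Algorithm 2 is a local search for $\Phi_\mu$.

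---
**Algorithm 2** Finding decoys for a prediction $x$, a budget $q$, and $\mu\in\mathcal M$

Set $d\leftarrow0$, and repeat the following $\lceil Bm/(s\zeta)\rceil$ times.

1. Set $b\leftarrow0$.
2. For $\tau=3/\theta^2,\,3/\theta^2-\zeta,\dots,\zeta$, make one pass. Examine each element $e\notin K\cup\mathrm{supp}(d+b)$ whose type $h$ is *open*, meaning that $a\cdot b^h<sq_h$.
   - Estimate $\partial_e\Phi_\mu(d+b)$ with error at most $\zeta/k$.
   - If the estimate is at least $\tau a_e$, set $b_e\leftarrow\min\{\eta,(sq_h-a\cdot b^h)/a_e\}$.
3. Set $d\leftarrow(d+b)/(1+s)$ and record $d$.
---

By induction, every recorded vector vanishes on $K$ and satisfies $d_e\le\eta$ and $a\cdot d^h\le q_h$. In particular, $a\cdot d\le3$. Let $\mathcal D(x)$ be the set of vectors recorded over all $q$ and $\mu$.

**Tests and candidates.** For $d\in\mathcal D(x)$, estimate $\partial_iF((1-1/m)1_K+(T+1)d)$ with error at most $a_i$. Let $X_d$ consist of the elements $i\in K$ whose estimate is below $-\Lambda\omega_i$.

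Let $\xi$ be $1/m$ plus the sum of two independent uniform variables on $[0,1/m]$. With products of vectors taken coordinatewise, define

$$Z_d(y,t;\xi)=\xi(1_K+d)+(1-4/m)\,y\,1_{K\setminus X_d}+td.$$

The *tests* of $x$ are the following vectors in $\mathbf R^K$:

- $-1_K/k$ and $-c\,1_K$;
- $\pm1_{K_j\setminus X_d}\,\mathbb E_\xi\nabla F(Z_d(y,t;\xi))$, for all $j$, all $d\in\mathcal D(x)$, and all $y\in[0,1]^m$ and $t\in[0,T]$ whose coordinates are multiples of $s$.

Coordinate $i$ of each test is estimated with error at most $\gamma a_i/(4W)$.

The *candidates* of $x$ are the vectors $Z_d(y,t;\xi)$ for the same $d,y,t$ and all multiples $\xi$ of $s$ in $[1/m,3/m]$. A candidate $z$ with $|z|>k$ is replaced by $kz/|z|$.

---
**Algorithm 3** Multipass algorithm for nonmonotone $k$-CCRSM

1. Run Algorithm 1. If $M=0$, return $S_0$. Otherwise rescale as above and set $K\leftarrow\varnothing$.
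2. Repeat the following for $1/\theta$ levels.
   - Compute the parameters and $\omega$, and put $\nu=\gamma/(2(\Lambda+2)^2\Omega)$.
   - Explore a tree of predictions with root $x=0$ and depth $\lceil2\Omega/(\nu\gamma)\rceil+1$. At each node $x$, compute $\mathcal D(x)$, the tests, and the candidates. Each estimated test $g$ gives a child, whose coordinates are $x_i+\nu g_i/\omega_i$ clipped to $[0,1]$.
   - Add to $K$ the supports of all decoy vectors recorded at this level.
3. Estimate $F(z)-c\cdot z$ within $\theta$ for every candidate, and round the best one by (F4).
4. Return the better of the rounded set and $S_0$.
---

### 5.2 Theoretical performance guarantees

We begin with the scale, in the original units.

**Lemma 2** We have $f(S_0)-c(S_0)\ge\varepsilon^3M/128$. Every feasible $O$ satisfies $f(O)\le M+2c(O)$. If also $c(O)\le(1-\varepsilon)f(O)$, then $f(O)\le M$.

**Proof** Since $f(S_0)\ge\lambda c(S_0)$, the profit of $S_0$ is at least $\Gamma/\ell=\varepsilon^3M/128$.

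The resets divide the stream into phases. Let phase $r$ have threshold $\tau_r$, end with $\Gamma=\Gamma_r$, and contain the part $O_r$ of $O$. Consider the sets $A_j$ at the end of this phase. An element of $O_r\setminus A_j$ was either rejected, or added to another set with a gain at least its marginal value for $A_j$. All gains are non-negative, so

$$f(O_r\cup A_j)\le\ell\,\Gamma_r+\lambda c(O_r)+k\tau_r.$$

The sets $A_j$ are disjoint, so submodularity and non-negativity give $\sum_jf(O_r\cup A_j)\ge(\ell-1)f(O_r)$. Hence $f(O_r)/\lambda$ satisfies the same upper bound.

In every completed phase after the first, $\Gamma_r\ge k\tau_r=2\Gamma_{r-1}$. Thus $\sum_r\Gamma_r\le3\Gamma$ and $\sum_rk\tau_r\le4\Gamma$. Subadditivity of $f$ now yields

$$f(O)/\lambda^2-c(O)\le(3\ell+4)\Gamma\le4\ell\,\Gamma.$$

Both remaining claims follow from $\lambda^{-2}\ge1-\varepsilon/2\ge1/2$. ■

From now on $M=1$. Splitting an arbitrary set into feasible parts and using Lemma 2 gives

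$$F(z)\le1+2\,a\cdot z.\tag{3}$$

Assume that all estimates have their stated accuracy. In Lemmas 3, 4, and 6, we fix a level and a feasible set $O$ such that

$$c(O)\le1,\quad\text{and no element of }Q=O\setminus K\text{ lies in the support of a decoy vector of this level.}\tag{4}$$

Then $a(Q)\le2$. Lemma 2 also gives $F(Q'|z)\le f(Q')\le3$ for all $Q'\subseteq Q$.

Consider a point $w+td$ or $w+td+1_Q$, where $w\in[1/m,1-1/m]^K$, $t\in[1/m,2T+2]$, and $d$ is a decoy vector or zero. By (3) and (F2), at such a point

$$F\le B\qquad\text{and}\qquad|\langle\nabla F,g\rangle|\le Bm\quad\text{whenever }0\le g\le1_K+d.\tag{5}$$

The next lemma shows that the decoys can stand in for $Q$.

**Lemma 3** For every prediction $x$ in the tree, there is a distribution $\mathcal P$ on $\mathcal D(x)$ such that

$$\mathbb E_{d\sim\mathcal P}\big[\langle\nabla F(y+td),d\rangle-F(Q|y+td)\big]\ge-13\zeta\qquad\text{for all }(y,t)\in\mathcal B.$$

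Every $d$ in its support satisfies $|d|/k\le|Q|/k+3\theta$ and $c\cdot d\le c(Q)+3\theta$.

**Proof** Let $q_h$ be the least multiple of $\theta^2$ exceeding $a(Q^h)$. These numbers form a budget, and we use only the vectors recorded for it. Within a type, each of the ratios $c_e/a_e$ and $1/(ka_e)$ varies by at most $\theta$. Hence the cost and normalized size of $d$ exceed those of $Q$ by at most $\theta a(Q)+\theta\le3\theta$.

Fix $\mu\in\mathcal M$ and one iteration of Algorithm 2, with final vector $b$. Put $I_h=\mathbb E_\mu F(Q^h|y+t(d+b))$. We claim that the elements of type $h$ increase $\Phi_\mu$ by at least $s(I_h-3\zeta q_h)$ in total.

The function $\Phi_\mu$ is multilinear. Thus an element accepted at threshold $\tau$ increases it by at least $(\tau-\zeta)a_eb_e\ge0$. There are three cases.

- The type closes in the first pass. Its gain is at least $(3/\theta^2-\zeta)sq_h\ge s(3-\zeta q_h)$, and $I_h\le3$.
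- The type closes at a later threshold $\tau$. All of $Q^h$ was rejected in the preceding pass, so $I_h\le(\tau+2\zeta)q_h$ by (F1). The gain is at least $(\tau-\zeta)sq_h$.
- The type never closes. All of $Q^h$ was rejected at threshold $\zeta$, so $I_h\le2\zeta q_h$.

This proves the claim. Let $d'=(d+b)/(1+s)$, and sum over the types. By (F1), (5), and (2),

$$\begin{aligned}\Phi_\mu(d+b)-\Phi_\mu(d)&\ge s\big(\mathbb E_\mu F(Q|y+t(1+s)d')-9\zeta\big)\\&\ge s\big(\mathbb E_\mu F(Q|y+td')-10\zeta\big).\end{aligned}$$

Concavity gives $\Phi_\mu(d+b)-\Phi_\mu(d')\le s\langle\nabla\Phi_\mu(d'),d'\rangle$. Write $A_d(y,t)$ for the bracket in the statement of the lemma. Subtracting the two inequalities gives

$$\Phi_\mu(d')-\Phi_\mu(d)\ge-s\big(\mathbb E_\mu A_{d'}+10\zeta\big).$$

Since $\Phi_\mu(0)=0$ and $\Phi_\mu\le Bm$, the left side is at most $s\zeta$ in some iteration. For that iteration, $\mathbb E_\mu A_{d'}\ge-11\zeta$.

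We have $|A_d|\le2Bm$ by (5). By the choice of $\mathcal M$, every distribution on $\mathcal G$ therefore admits a recorded $d$ with expected payoff at least $-12\zeta$. The minimax theorem gives $\mathcal P$ with $\mathbb E_{\mathcal P}A_d\ge-12\zeta$ at every point of $\mathcal G$.

Finally, round an arbitrary point of $\mathcal B$ up to $\mathcal G$. The first term of $A_d$ can only decrease. The second changes by at most $\zeta$, by (5) and (2). ■

Let $o=1_{O\cap K}$. We next find a prediction that no test distinguishes from $o$.

**Lemma 4** Every decoy vector satisfies $\omega(X_d)\le\zeta$. Some node $x$ of the tree satisfies $\langle g,o-x\rangle\le3\gamma/4$ for all its exact tests $g$.

**Proof** By construction,

$$a_i+(\partial_iF(1_K/m))_+\le\omega_i\le3a_i+(\partial_iF(1_K/m))_+.$$

Applying (5) to the coordinates with positive derivative gives $\omega(K)\le\Omega$.

At the point defining $X_d$, each $i\in X_d$ has derivative at most $-(\Lambda-1)\omega_i$. Applying (5) with $g=1_{X_d}$ gives $\omega(X_d)\le Bm/(\Lambda-1)=\zeta$.

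Every point $Z_d(y,t;\xi)$ lies between $1_K/m$ and the point defining $X_d$. Since gradients are nonincreasing, each estimated test $\hat g$ satisfies $|\hat g_i|\le(\Lambda+2)\omega_i$.

Suppose that $\langle\hat g,o-x\rangle>\gamma/2$ for an estimated test at $x$. Passing to the corresponding child decreases $\sum_i\omega_i(x_i-o_i)^2$ by at least

$$\nu\gamma-\nu^2(\Lambda+2)^2\Omega=\nu\gamma/2.$$

This non-negative quantity starts at no more than $\Omega$. Following such children therefore reaches, within the depth of the tree, a node with no such test. The estimation errors add at most $\gamma/4$. ■

Lemmas 3 and 4 give the properties of a profile only approximately. The following lemma makes them exact. It is independent of the algorithm.

**Lemma 5** Let $m\ge1$, $L>0$, $\delta\in(0,1]$, and $T=1+2/\delta$. All sufficiently small $\gamma>0$ have the following property. Suppose that $p\in[\frac1{m+1},\frac m{m+1}]^m$ is rational, that $G_0,G_1$ satisfy (P1) on $[0,1]^{2m}\times[0,T]$, and that:

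- **(A1)** $\varphi\le4$, $\partial_tG_1\ge-\delta$, and all second derivatives of $G_0$ are at least $-L$;
- **(A2)** on the diagonal, $\varphi\le\partial_tG_0+\delta$ and $|D_j|\le\gamma$ for all $j$, where $D_j=(1-p_j)\partial_{u_j}G_0-p_j\partial_{v_j}G_0$.

Then there is a profile $(p,\tilde G_0,\tilde G_1)$ with $\tilde G_1(\mathbf 1,\mathbf 0,0)\ge G_1(\mathbf 1,\mathbf 0,0)$ and

$$\tilde G_0(y,y,t)\le G_0(y,y,t)+\delta(1+4t)\qquad\text{for }t\le T-1.$$

**Proof** Put $\bar G(u,v,t)=G_0(\bar y,\bar y,t)$, $J=\bar G-G_0$, and $\Delta=\|u-v\|_2$. The function $\bar G$ is non-negative and DR. On the diagonal, $J=0$ and the first derivatives of $J$ are $\pm D_j$ or $0$. Hence

$$\|\nabla J\|\le C(\gamma+\Delta),\qquad|J|\le C\Delta(\gamma+\Delta),$$

where $C$ denotes constants depending only on $m$ and $L$.

Fix a smooth $\chi_0:\mathbf R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a large $N$, put $\chi=\chi_0(-\ln\Delta/N)$, with $\chi=1$ on the diagonal, and let $H=\chi J$. Take $\gamma\le\mathrm e^{-2N}$.

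The derivatives of $\chi$ vanish unless $\mathrm e^{-2N}\le\Delta\le\mathrm e^{-N}$. In that range $\gamma\le\Delta$, $\|\nabla\chi\|\le C/(N\Delta)$, and $\|\nabla^2\chi\|\le C/(N\Delta^2)$. Consequently $|H|$ and $\|\nabla H\|$ are at most $C\mathrm e^{-N}$.

The function $G_0+H=(1-\chi)G_0+\chi\bar G$ is non-negative. Its Hessian is

$$(1-\chi)\nabla^2G_0+\chi\nabla^2\bar G+\nabla\chi\nabla J^{\top}+\nabla J\nabla\chi^{\top}+J\nabla^2\chi,$$

whose entries are at most $C/N$. Choose $N$ so that $C\mathrm e^{-N}$ and $C/N$ are at most $\kappa=\delta\mathrm e^{-m-T}/(m+1)^2$. Note that $(2m+1)\kappa\le\delta$.

Let $\Psi=\delta(1-\mathrm e^{-|\bar y|-t})$. All its second derivatives are at most $-\kappa$. Define

$$\hat G_0=G_0+H+\Psi+4\delta t,\qquad\hat G_1=G_1+\Psi+\delta t+\kappa\sum_j(2-u_j-v_j).$$

These functions satisfy (P1). Writing $\hat\varphi=\hat G_1-\hat G_0$, they also have the following properties.

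- $\partial_t\hat G_0\ge\partial_t\hat G_1\ge0$.
- For $t\ge T-1$, we have $\hat\varphi\le4+\delta-6<0$.
- On the diagonal, $\hat\varphi\le\partial_tG_0+2\delta<\partial_t\hat G_0$.
- Where $\chi=1$, the function $\hat G_0$ depends only on $(\bar y,t)$.

Choose a smooth, concave, nondecreasing function $\varsigma$ with $\varsigma(t)=t$ on $[0,T-1]$ that is constant on $[T,\infty)$. Put $\tilde G_i(u,v,t)=\hat G_i(u,v,\varsigma(t))$. The first property above shows that (P1) is preserved, and the second gives (P2). The strict inequality in (P3) holds on the whole diagonal, and by compactness it holds near the diagonal. The two value bounds follow from the definitions. ■

We now turn the run of the algorithm into a profile.

**Lemma 6** If $(\alpha,\beta)$ is admissible and $O$ satisfies (4), then some candidate $z$ of this level satisfies

$$\max\{0,F(z)-c\cdot z\}\ge\alpha f(O)-\beta c(O)-O((1+\beta)\theta).$$

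**Proof** Take $x$ from Lemma 4 and the corresponding $\mathcal P$ from Lemma 3. Put $p_j=j/(m+1)$. For $i\in K_j$, define

$$o'_i=p_j+\frac m{m+1}(o_i-x_i),\qquad Y_i(u,v)=o'_iu_j+(1-o'_i)v_j.$$

Since $0\le j-mx_i\le1$, we have $o'_i\in[0,1]$ and $|o'_i-o_i|\le1/m$. Consider the points

$$Z=\xi(1_K+d)+(1-4/m)\,Y1_{K\setminus X_d}+td,\qquad Z^+=\xi(1_K+d)+(1-4/m)\,Y+td.$$

With expectations over independent $d\sim\mathcal P$ and $\xi$, set

$$G_0=\mathbb E\,F(Z),\qquad G_1=\mathbb E\Big[F(Z^++1_Q)+\sum_{i\in X_d}\omega_i(1-Y_i)\Big].$$

On the diagonal, $Z=Z_d(y,t;\xi)$. We verify the hypotheses of Lemma 5.

*Condition (P1).* The points $Z$ and $Z^+$ are affine in $(u,v,t)$ with non-negative coefficients, so both functions are non-negative and DR.

Since $Z^++1_Q\ge Z$, the coordinates outside $X_d$ contribute non-positively to each derivative of $\varphi$. For $i\in X_d$, we have $\partial_iF(Z^++1_Q)\le\omega_i$, and the linear term in $G_1$ offsets this contribution. Thus $\varphi$ is nonincreasing.

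*Condition (A1).* Lemma 4 gives $F(Z^+)-F(Z)\le\omega(X_d)\le\zeta$. Hence

$$\varphi\le\mathbb E\,F(Q|Z^+)+2\zeta\le4.\tag{6}$$

The direction $d$ can be followed until its coefficient is $1/\eta$. By (F2), $\partial_tG_1\ge-B/(1/\eta-T-1)\ge-\delta$.

For fixed $d$, the derivative of $Z$ in each variable lies between $0$ and $1_K+d=\partial Z/\partial\xi$. All entries of $\nabla^2F$ are non-positive. Hence every second derivative of $\mathbb E_\xi F(Z)$ is at least $\mathbb E_\xi g''(\xi)$, where $g(\xi)=F(Z)$. The distribution of $\xi$ gives

$$\mathbb E_\xi g''(\xi)=m^2\big(g(1/m)-2g(2/m)+g(3/m)\big)\ge-L.$$

*Condition (A2).* On the diagonal and for fixed $\xi$, we have $Z^+=y'+t'd$ for a point $(y',t')\in\mathcal B$ that does not depend on $d$. By (6), Lemma 3, and $Z\le Z^+$,

$$\varphi\le\mathbb E\langle\nabla F(Z^+),d\rangle+15\zeta\le\partial_tG_0+\delta.$$

Moreover, $(1-p_j)o'_i-p_j(1-o'_i)=o'_i-p_j$, so

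$$D_j=\Big(1-\frac4m\Big)\frac m{m+1}\,\mathbb E\sum_{i\in K_j\setminus X_d}(o_i-x_i)\,\partial_iF(Z).$$

By Lemma 4, $|D_j|\le3\gamma/4$ when the coordinates of $(y,t)$ are multiples of $s$. Each partial derivative of $D_j$ has absolute value at most $L$. Thus (2) gives $|D_j|\le\gamma$ on the whole diagonal.

*Applying admissibility.* At $(u,v,t)=(\mathbf 1,\mathbf 0,0)$, the point $Z^++1_Q$ is within $4/m$ of $1_O$ in every coordinate. By (F3),

$$G_1(\mathbf 1,\mathbf 0,0)\ge(1-4/m)^2f(O)\ge f(O)-O(\theta).$$

Choose the sizes and prices

$$\sigma_j=\frac{|K_j|}k+\frac\theta m,\qquad\sigma_0=\frac{|Q|}k+3\theta,\qquad\pi_j=c(K_j),\qquad\pi_0=c(Q)+3\theta.$$

We have $p_j\le x_i+1/m$ on $K_j$, and $W/m\le\theta$. The tests $-1_K/k$ and $-c\,1_K$ then give

$$\sigma\cdot(p,1)\le1+6\theta,\qquad\pi\cdot(p,1)\le c(O)+5\theta.$$

In particular, every point allowed in (1) has $t\le1/\theta\le T-1$. Apply (1) to the profile from Lemma 5. We obtain $(y,t)$ with $\sigma\cdot(y,t)\le1+6\theta$ and

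$$G_0(y,y,t)-\pi\cdot(y,t)\ge\alpha f(O)-\beta c(O)-O((1+\beta)\theta).$$

By Lemma 3, every realization $z=Z_d(y,t;\xi)$ has $|z|\le(1+9\theta)k$ and $c\cdot z\le\pi\cdot(y,t)+3\theta$. Some realization also has $F(z)\ge G_0(y,y,t)$.

Round $y$, $t$, and $\xi$ down to multiples of $s$. This does not increase the size or cost, and it changes $F$ by at most $\zeta$, by (5) and (2). Finally, $F(z)-c\cdot z$ is concave along rays and non-negative at the origin. Scaling down to size $k$ therefore retains at least a $1/(1+9\theta)$ fraction of any positive profit. ■

The properties of Algorithm 3 are collected in the following theorem.

**Theorem 2** Let $f$ be non-negative and submodular, let $c$ be non-negative and modular, and let $\varepsilon\in(0,1)$. Algorithm 3 makes $O_\varepsilon(1)$ passes, uses $O_\varepsilon(k)$ memory, and makes $O_\varepsilon(nk^2\log n)$ value queries. For every admissible $(\alpha,\beta)$ with $\beta\le1/\varepsilon$, its output $S$ is feasible and satisfies

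$$\mathbb E[f(S)-c(S)]\ge(\alpha-\varepsilon)f(O)-\beta c(O)\qquad\text{for all feasible }O.$$

**Proof** If the right side is at most the profit of $S_0$, there is nothing to prove. Otherwise the right side is positive. Since $\alpha\le\min\{1,\beta\}$, we get $c(O)\le(1-\varepsilon)f(O)$. By Lemma 2, $M>0$, and after rescaling

$$c(O)\le1,\qquad\varepsilon^3/128\le f(O)\le1.$$

Let $O_r$ be the part of $O$ that enters $K$ at the end of level $r$. These $1/\theta$ sets are disjoint, so submodularity gives

$$\sum_r\big(f(O)-f(O\setminus O_r)\big)\le f(O).$$

For some level $r$, we therefore have $f(O\setminus O_r)\ge(1-\theta)f(O)$. The set $O\setminus O_r$ satisfies (4) at that level.

Apply Lemma 6 to this set, and then (F4). If all estimates are accurate, the expected profit is at least $\alpha f(O)-\beta c(O)-O(\theta/\varepsilon)$. We make the probability of any inaccurate estimate at most $\theta$, and the output always has non-negative profit. By the choice of $\theta$, the total loss is at most $\varepsilon^4/128\le\varepsilon f(O)$.

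**Memory and query complexities.** Given $W$, the numbers of nodes, budgets, net points, iterations, and thresholds at a level are independent of $n$ and $k$. In a vector $b$ of Algorithm 2, all but at most one accepted element of each type receive the amount $\eta$. Thus $a(\mathrm{supp}\,b)\le3s/\eta+2/\theta$. This bounds the weight of the next set $K$ by a constant, which serves as the next $W$.

By induction, there are $O_\varepsilon(1)$ passes and the stored elements have total weight $O_\varepsilon(1)$. Since $a_e\ge1/k$, there are $O_\varepsilon(k)$ stored elements, each with $O_\varepsilon(1)$ associated numbers.

There are $O_\varepsilon(n)$ estimates, each with allowed error $\Omega_\varepsilon(1/k)$. Every sampled set consists of stored elements and at most one arriving element, so its value is $O_\varepsilon(1)$ by (3). By Hoeffding's inequality, $O_\varepsilon(k^2\log n)$ samples per estimate suffice. ■

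### 5.3 Consequences

Explicit guarantees can now be proved for profiles alone. The next proof adapts the two-chain comparison of Aggarwal and Lu [8] to the presence of decoys and costs.

**Lemma 7** For $0<\beta\le1$, the pair $(4\beta/(\beta+2)^2,\ \beta)$ is admissible.

**Proof** Fix a profile. Put $t=\beta$, $\lambda=1/\beta$, and $g(y)=G_0(y,y,t)$. Monotonicity in $t$, (P1), (P3), and (F2) give

$$G_1(\mathbf 1,\mathbf 0,0)\le G_0(\mathbf 1,\mathbf 0,t)+\varphi(\mathbf 0,\mathbf 0,t)\le G_0(\mathbf 1,\mathbf 0,t)+\lambda g(\mathbf 0).$$

Let $y_j=p_j/(\lambda+p_j)$ and $\mu_j=p_j(1-p_j)/\lambda\le\beta/4$. Then

$$(1-y_j)p_j=\lambda y_j,\qquad y_j(1-p_j)=\mu_j(1-y_j).$$

Start from $y^-=\mathbf 0$ and $y^+=\mathbf 1$, and process the coordinates in nondecreasing order of $\mu_j$. Move $y_j^-$ and $y_j^+$ to $y_j$ at constant speeds in unit time.

The point $(y^+,y^-)$ lies between $(y^-,y^-)$ and $(y^+,y^+)$. By (P1) and (P3), the rate of change of $G_0(y^+,y^-,t)$ is at least

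$$-(1-y_j)p_j\,\partial_jg(y^-)+y_j(1-p_j)\,\partial_jg(y^+).$$

Hence $G_0(y^+,y^-,t)+\lambda g(y^-)+\mu_jg(y^+)$ does not decrease. It does not decrease when we pass to the next $\mu_j$ either, because $g\ge0$. Therefore

$$(1+1/\beta+\beta/4)\,g(y)\ge G_1(\mathbf 1,\mathbf 0,0).$$

Since $(y,t)\le\beta(p,1)$, this point is allowed in (1) and has price at most $\beta\,\pi\cdot(p,1)$. ■

Let $\rho^*$ be the largest $\alpha$ for which $(\alpha,1)$ is admissible. The maximum exists because (1) is a closed condition.

**Corollary 1** For every $\varepsilon\in(0,1)$, Algorithm 3 has the following properties.

(i) If some sparse algorithm is an $(\alpha,\beta)$-approximation with $\alpha\ge0$ and $0\le\beta\le1/\varepsilon$, then Algorithm 3 is an $(\alpha-\varepsilon,\beta)$-approximation.

(ii) It is a weak $(\rho^*-\varepsilon)$-approximation, and no sparse algorithm has a weak ratio above $\rho^*$. Moreover, $4/9\le\rho^*\le0.4705$.

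(iii) If some sparse algorithm has ratio $\alpha$ on the instances with $c=0$, then Algorithm 3 has ratio $\alpha-\varepsilon$ on them.

**Proof** Part (i) and the first sentence of (ii) follow from Theorems 1 and 2. The lower bound on $\rho^*$ is Lemma 7. The upper bound follows from the offline hardness of Ref. [8], because Algorithm 3 makes polynomially many queries.

For (iii), the proof of Theorem 1 with $\pi=0$ uses only instances with $c=0$, and it yields (1) for $\pi=0$. When $c=0$, the proof of Lemma 6 may take $\pi=0$, so this case of (1) suffices for Theorem 2 with $\beta=1$. ■

## 6 Conclusion

For $k$-CCRSM with a nonmonotone submodular term, constant passes and $O(k)$ memory achieve, up to any fixed $\varepsilon$, every bicriteria guarantee available to a sparse algorithm. Within this class, neither unlimited passes nor memory $n^{0.99}$ improves the approximation threshold, which is described by inequality (1).

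Three questions remain open here: the numerical value of $\rho^*$, whether it equals the offline threshold, and whether the passes and the memory factor can be made polynomial in $1/\varepsilon$.

## References

[1] Q. Gong, S. Gao, F. Wang, and R. Yang, Multipass streaming algorithms for regularized submodular maximization, *Tsinghua Science and Technology*, vol. 29, no. 1, pp. 76–85, 2024.

[2] M. Sviridenko, J. Vondrák, and J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, *Math. Oper. Res.*, vol. 42, no. 4, pp. 1197–1218, 2017.

[3] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications, in *Proc. ICML*, 2019.

[4] M. Feldman, Guess free maximization of submodular and linear sums, *Algorithmica*, vol. 83, no. 3, pp. 853–878, 2021.

[5] C. Lu, W. Yang, and S. Gao, Regularized non-monotone submodular maximization, arXiv:2103.10008, 2021.

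[6] K. Bodek and M. Feldman, Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case, in *Proc. ESA*, 2022.

[7] B. Qi, On maximizing sums of non-monotone submodular and linear functions, in *Proc. ISAAC*, 2022.

[8] V. Aggarwal and Y. Lu, Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization, arXiv:2610.00545, 2026.

[9] V. Aggarwal and D. Du, A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization, arXiv:2610.21072, 2026.

[10] J. Vondrák, Symmetry and approximability of submodular maximization problems, *SIAM J. Comput.*, vol. 42, no. 1, pp. 265–304, 2013.

[11] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in *Proc. STOC*, 2008.

[12] The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints, arXiv:2612.50790.

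[13] E. Kazemi, S. Minaee, M. Feldman, and A. Karbasi, Regularized submodular maximization at scale, in *Proc. ICML*, 2021.

[14] S. M. Nikolakaki, A. Ene, and E. Terzi, An efficient framework for balancing submodularity and cost, in *Proc. KDD*, 2021.

[15] N. Alaluf, A. Ene, M. Feldman, H. L. Nguyen, and A. Suh, Optimal streaming algorithms for submodular maximization with cardinality constraints, arXiv:1911.12959, 2019.

[16] M. Hajiaghayi, D. Mittal, and M. Monemizadeh, Optimal streaming submodular maximization over matroids and knapsacks, arXiv:2612.11684, 2026.

[17] M. Feldman, C. Harshaw, and A. Karbasi, How do you want your greedy: Simultaneous or repeated?, *J. Mach. Learn. Res.*, vol. 24, 2023.

[18] A. Badanidiyuru and J. Vondrák, Fast algorithms for maximizing submodular functions, in *Proc. SODA*, 2014.

[19] Y. Filmus and J. Ward, Monotone submodular maximization over a matroid via non-oblivious local search, *SIAM J. Comput.*, vol. 43, no. 2, pp. 514–542, 2014.

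[20] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, Streaming submodular maximization under matroid constraints, arXiv:2107.07183, 2021.

[21] L. Trevisan, M. Tulsiani, and S. Vadhan, Regularity, boosting, and efficiently simulating every high-entropy distribution, in *Proc. CCC*, 2009.

[22] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, Multicalibration: Calibration for the (computationally-identifiable) masses, in *Proc. ICML*, 2018.

[23] C. Chekuri, J. Vondrák, and R. Zenklusen, Dependent randomized rounding via exchange properties of combinatorial structures, in *Proc. FOCS*, 2010.
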